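\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{url}

\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Exact Joint Freshness and Deadline Feasibility for a Periodic Satellite Contact Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A store-and-forward satellite must divide its contacts between status updates and event reports with deadlines. \c{C}{\i}t{\i}r characterized joint feasibility by a linear program for one synchronized status flow and one Poisson event class, with one adjacent pair of single-slot contacts per period and deadlines that admit at most one pair. We give a shorter proof of that theorem under the same assumptions. A single scalar recursion bounds every causal policy, is met with equality by an explicit randomized policy, and solves the program. No policy reduction, limit of occupation measures, or Markov-chain convergence theorem is needed. The recursion also gives the optimum in closed form for every integer age threshold of at least two.
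\end{abstract}

\section{Introduction}

A satellite that stores packets between ground contacts can carry only a few of them on each pass. Status updates use this capacity to keep the destination fresh, and event reports use it to meet their deadlines. An update costs nothing when few events are waiting. Otherwise it takes the place of an event.

\c{C}{\i}t{\i}r~\cite[Theorem~2]{citir} determined when both contracts can be met for one status flow and one event class in the contact-pair regime of Section~\ref{sec:model}. That proof has three stages. An emulation argument, with two cases according to the bottleneck, first removes policies that keep old updates onboard. Subsequential limits of occupation measures then lead to a linear program. Finally, a coupling argument shows that a Markov policy built from an optimal solution attains its value.

We work instead with runs of cycles in which events take all the capacity. No policy can both collect and forward an update inside such a run, whatever it keeps onboard. Let $p$ be the probability that enough events arrive to fill a cycle, and let $x$ be the mean number of deliverable events that the policy gives up per cycle. A run continues with probability $p$ unless an event is given up. The frequency of runs of length $j$ is therefore at least $f_j$, where
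\begin{equation}\label{eq:rec}
f_0=1,\qquad f_j=[\,pf_{j-1}-x\,]^+ .
\end{equation}

Lemma~\ref{lem:conv} proves this bound directly in the packet model. Lemma~\ref{lem:att} gives a policy that attains it, and Lemma~\ref{lem:lp} finds the same recursion in the linear program. Together they yield Theorem~\ref{thm:main}, which is the whole of~\cite[Theorem~2]{citir}. No external result is used. The separate results of~\cite{citir} on general calendars are not considered here.

\section{Related Work}

The model, the program, and the characterization are due to \c{C}{\i}t{\i}r~\cite{citir}, whose proof is the only earlier one we know. That paper evaluates the program when the age threshold is at most one period plus one slot, and when no staleness is allowed~\cite[Corollaries~3 and~4]{citir}. For the latter case it iterates a one-step inequality between state occupations, which is the closest precursor of~\eqref{eq:rec}. We apply such an iteration to tail probabilities, include the loss term, and do so before any reduction of the policy class.

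Threshold rules are familiar in freshness control. Altman et al.~\cite{altman} prove their optimality for a user with intermittent WiFi and paid cellular access, a choice that resembles the one between free and costly cycles here. Ceran et al.~\cite{ceran} obtain a randomized threshold rule in closed form under a transmission budget, and Sun and Cyr~\cite{suncyr} treat nondecreasing age penalties under a sampling budget. Fountoulakis et al.~\cite{fount} schedule age-sensitive and deadline-constrained users on a shared channel. We do not claim the idea of reserving costly updates for old information. Our attaining policy implements it with the contracting coordinate of the generalized baker's map~\cite{baker}, a standard way to preserve a uniform distribution, followed by a rotation.

\section{System Model and QoS Requirements}\label{sec:model}

\subsection{Contacts, Traffic, and Causality}

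We use the regime of~\cite[Section~V]{citir}. Time is slotted, with period $P\ge2$. In cycle $k\ge0$, the satellite may collect up to $c_{\rm s}$ packets in slot $u_k=kP$ and forward up to $c_{\rm f}$ packets in slot $v_k=kP+1$. Forwarded packets are delivered at boundary $d_k=kP+2$. There are no other contacts, and at most $B$ packets may be onboard. The integers $c_{\rm s},c_{\rm f},B$ are positive, and we put
\[
C=\min\{c_{\rm s},c_{\rm f},B\}.
\]
Queues start empty. Packets may be held or discarded at either node but not duplicated.

One status update is generated at each time $kP$. The numbers $Z(t)$ of events generated at times $t\ge0$ are independent Poisson variables of mean $\lambda\ge0$. An event generated at $g$ succeeds if it is delivered by $g+D$, where $D\in\{2,\ldots,P+1\}$.

Each node acts on its own past and present observations. The satellite sees its buffer and past deliveries at all times. It sees the source queues, including current arrivals, only in the slots $u_k$. As in the attainment proof of~\cite{citir}, policies may use private randomness independent of the arrivals.

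\subsection{Freshness and Deadline Metrics}

The age $\Delta(t)$ is $t$ minus the newest status timestamp known at the destination after the deliveries at $t$. The initial timestamp is at most zero. For an integer threshold $A$, the stale fraction of policy $\pi$ is
\[
V^\pi=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\Pr\{\Delta(t)>A\}.
\]
Ages are eventually at least two, so we assume $A\ge2$.

For $\lambda>0$, let $N^{\rm miss}(n)$ count the events generated before time $n$ that never succeed. The miss fraction is
\[
M^\pi=\limsup_{n\to\infty}\frac{\mathbb E N^{\rm miss}(n)}{\lambda n}.
\]
Given $\varepsilon,\eta\in[0,1)$, the contracts are \emph{jointly feasible} if some policy has $V^\pi\le\varepsilon$ and $M^\pi\le\eta$. At $\lambda=0$, only the first condition is imposed.

\section{Joint Feasibility from a Scalar Recursion}

\subsection{Event and Age Accounting}

The identities in this subsection hold for every policy. For $k\ge1$, let $Y_k$ count the successes among the events generated at times $(k-1)P+1,\ldots,kP$. These events cannot be collected before $u_k$, and they expire before $d_{k+1}$. A successful one is therefore collected in $u_k$, forwarded in $v_k$, and generated no earlier than $d_k-D$. Hence
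\[
Y_k\le\min\{N_k,C\},\qquad N_k=\sum_{t=d_k-D}^{kP}Z(t).
\]
The $N_k$ are independent Poisson variables of mean $\nu=(D-1)\lambda$. Write
\[
p=\Pr\{N_k\ge C\}<1,\qquad G_C=\mathbb E\min\{N_k,C\}.
\]

Define the \emph{loss} in cycle $k$ and the loss rate by
\[
W_k=\min\{N_k,C\}-Y_k\ge0,\quad
x^\pi=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb EW_k .
\]
The event throughput $T^\pi=\liminf_n n^{-1}\sum_{k=1}^n\mathbb EY_k$ then satisfies
\begin{equation}\label{eq:TM}
T^\pi=G_C-x^\pi,\qquad
M^\pi=1-\frac{T^\pi}{\lambda P}\quad(\lambda>0).
\end{equation}
The second identity holds because each cycle offers $\lambda P$ events on average, while time zero and an incomplete last cycle contribute a bounded expected number.

To count stale slots, write
\begin{equation}\label{eq:L}
\frac{A-1}{P}=L-1+\theta,\qquad
L=\Bigl\lceil\frac{A-1}{P}\Bigr\rceil,\quad 0<\theta\le1 .
\end{equation}
For $0\le j\le k$, let $I_{k,j}$ be the event that no update with timestamp $iP$, $k-j<i\le k$, has been delivered by $d_k$. Thus $I_{k,0}$ is certain.

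Consider a boundary $d_k+s$ with $k\ge L$ and $0\le s<P$. The last delivery opportunity was at $d_k$, and the initial timestamp is too old to be fresh. Timestamp $iP$ is fresh exactly when
\[
(k-i)P+s<(L-1+\theta)P .
\]
This means $k-i<L$ if $s<\theta P$, and $k-i<L-1$ otherwise. The boundary is therefore stale exactly on $I_{k,L}$ in the first case and exactly on $I_{k,L-1}$ in the second. Since $\theta P$ is an integer,
\begin{equation}\label{eq:V}
V^\pi=\limsup_{n\to\infty}\frac1n\sum_{k=L}^n
\bigl[(1-\theta)\Pr(I_{k,L-1})+\theta\Pr(I_{k,L})\bigr].
\end{equation}

\subsection{The Exact Tradeoff}

For $x\ge0$, define $f_j(x)$ by~\eqref{eq:rec} and set
\begin{equation}\label{eq:sigma}
\sigma(x)=(1-\theta)f_{L-1}(x)+\theta f_L(x).
\end{equation}
This function is continuous and nonincreasing. For $x\ge p$, every $f_j$ with $j\ge1$ vanishes, so $\sigma$ takes its minimum value
\[
\Phi_A=(1-\theta)\ind\{L=1\}=\frac{[P+1-A]^+}{P}.
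\]
Consequently,
\begin{equation}\label{eq:xstar}
x^*=\min\{x\ge0:\sigma(x)\le\varepsilon\}
\end{equation}
exists if and only if $\varepsilon\ge\Phi_A$, and then $x^*\le p$.

\begin{lemma}[Bound for Every Policy]\label{lem:conv}
For $\lambda\ge0$, every causal policy satisfies $V^\pi\ge\sigma(x^\pi)$.
\end{lemma}

For $x\in[0,p]$, define a policy $\pi_x$ as follows. It idles in cycle zero and draws $R_0$ uniformly from $[0,1)$. In slot $u_k$, $k\ge1$, it observes $N_k$ and computes
\begin{equation}\label{eq:policy}
\begin{aligned}
R_k'&=\begin{cases}
pR_{k-1},&N_k\ge C,\\
p+(1-p)R_{k-1},&N_k<C,
\end{cases}\\
R_k&=(R_k'-x)\bmod 1 .
\end{aligned}
\end{equation}
It \emph{skips} the current update if $x\le R_k'<p$ and collects it otherwise. It fills the remaining places, up to $C$ packets in all, with as many of the $N_k$ eligible events as possible. The whole batch is forwarded in $v_k$. The sources discard nothing before it expires.

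The variable $R_k$ serves as a randomized rank of the destination's age, with small values for old information. An event is displaced only when this rank is low.

\begin{lemma}[Attainment]\label{lem:att}
For $\lambda\ge0$ and $x\in[0,p]$, the policy $\pi_x$ is admissible, has loss rate $x$, and has stale fraction $\sigma(x)$.
\end{lemma}

\subsection{The Linear Program and the Characterization}

Put $\omega_A(s)=\min\{P,[P(s+1)+1-A]^+\}/P$. The program of~\cite{citir}, with value $\mathcal C_A^*$, is
\begin{equation}\label{eq:LP}
\begin{aligned}
\min_{z,\xi}\quad&\textstyle\sum_{s=0}^L\xi_s\\
\text{s.t.}\quad&\textstyle\sum_{s=0}^Lz_s=1,\\
&z_s\ge0,\quad 0\le\xi_s\le pz_s\quad(0\le s\le L),\\
&\textstyle z_0=1-p+\sum_{s=0}^L\xi_s,\\
&z_s=pz_{s-1}-\xi_{s-1}\quad(1\le s<L),\\
&z_L=pz_{L-1}-\xi_{L-1}+pz_L-\xi_L,\\
&\textstyle\sum_{s=0}^L\omega_A(s)z_s\le\varepsilon .
\end{aligned}
\end{equation}

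\begin{lemma}[Value of the Program]\label{lem:lp}
Program~\eqref{eq:LP} is feasible if and only if $\varepsilon\ge\Phi_A$, and in that case $\mathcal C_A^*=x^*$.
\end{lemma}

\begin{theorem}[Exact Joint Feasibility {\cite[Theorem~2]{citir}}]\label{thm:main}
Assume the model of Section~\ref{sec:model}, an integer $A\ge2$, and $\lambda>0$. Program~\eqref{eq:LP} is feasible exactly when $\varepsilon\ge\Phi_A$. In that case, the largest throughput among policies with $V^\pi\le\varepsilon$ is
\[
T^*=G_C-\mathcal C_A^*,
\]
and the causal policy $\pi_{x^*}$ attains it. The contracts are jointly feasible if and only if
\[
\varepsilon\ge\Phi_A\quad\text{and}\quad\lambda P(1-\eta)\le T^* .
\]
When $\varepsilon\ge\Phi_A$, the least miss fraction subject to freshness is
\[
M^*=1-\frac{T^*}{\lambda P}=q+\frac{H_C+\mathcal C_A^*}{\lambda P},
\]
where $q=1-(D-1)/P$ and $H_C=\nu-G_C$. For $\lambda=0$, the contracts are feasible exactly when $\varepsilon\ge\Phi_A$.
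\end{theorem}

\subsection{Closed-Form Characterization}

The recursion can be solved explicitly. This is a by-product and is not needed for Theorem~\ref{thm:main}. Let $Q_j=\sum_{i=0}^{j-1}p^i$, with $Q_0=0$.

\begin{corollary}[All Thresholds and Tolerances]\label{cor:closed}
For $A\ge2$, $\lambda>0$, and $\varepsilon\ge\Phi_A$,
\begin{equation}\label{eq:closed}
\begin{aligned}
\mathcal C_A^*=\max\Bigl\{0,\ &
\frac{(1-\theta+\theta p)p^{L-1}-\varepsilon}{Q_{L-1}+\theta p^{L-1}},\\
&\frac{(1-\theta)p^{L-1}-\varepsilon}{(1-\theta)Q_{L-1}}\Bigr\},
\end{aligned}
\end{equation}
where the last entry is omitted if $L=1$ or $\theta=1$.
\end{corollary}

The cases $L=1$ and $\varepsilon=0$ recover the values in~\cite[Corollaries~3 and~4]{citir}.

\section{Numerical Illustration}

Take the reference deployment of~\cite{citir}: $P=10$, $C=2$, $D=11$, and $\lambda=0.1$. Then $p=1-2/e$ and $G_C=2-3/e$. At $\varepsilon=0$, formula~\eqref{eq:closed} gives $M^*=0.3679$ for $A=11$ and $A=16$, and $M^*=0.1589$ for $A=21$.

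The target $\eta=0.2$ permits a loss rate of $G_C-0.8=0.09636$. Evaluating $\sigma$ there gives the least stale allowance, which is $0.1679$ for $A=11$, $0.0839$ for $A=16$, and zero for $A=21$. These figures agree with the corresponding values stated in~\cite{citir}.

\section{Conclusion}

In the contact-pair regime, recursion~\eqref{eq:rec} describes the exact tradeoff between lost events and stale slots. It replaces the policy reduction, the occupation limits, and the coupling argument, and it makes the program explicit. The proof relies on having one status flow, synchronized with the contacts, and at most one usable contact pair for each event. We make no claim for other calendars or for several flows.

\appendices
\section{Proofs for Joint Feasibility}

\subsection{Proof of Lemma~\ref{lem:conv}}

\begin{IEEEproof}
For $0\le j\le k$, let $E_{k,j}$ be the event that $Y_i=C$ for all $k-j<i\le k$. We first show that
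\begin{equation}\label{eq:incl}
E_{k,j}\subseteq I_{k,j}.
\end{equation}
An update generated in these $j$ cycles and delivered by $d_k$ is collected in one of them and forwarded in one of them. On $E_{k,j}$, it shares its service slot with $C$ events. It also shares its feeder slot, and the buffer just before that slot, with $C$ events. Then $c_{\rm s}$, $c_{\rm f}$, and $B$ all exceed $C$, which is impossible.

Now let $1\le j\le k$. If $N_k\ge C$, then either $Y_k=C$ or $W_k\ge1$. Thus
\[
\ind_{E_{k,j}}\ge\ind_{E_{k-1,j-1}}\ind\{N_k\ge C\}-W_k .
\]
The satellite does not observe the sources in slot $v_{k-1}$, so $E_{k-1,j-1}$ is determined by private randomness and arrivals through time $(k-1)P$. The count $N_k$ involves only later arrivals and is independent of it. Therefore
\begin{equation}\label{eq:step}
\Pr(E_{k,j})\ge p\Pr(E_{k-1,j-1})-\mathbb EW_k .
\end{equation}
Put $a_j=\liminf_n n^{-1}\sum_{k=j}^n\Pr(E_{k,j})$. Then $a_0=1$ and $a_j\ge0$, and averaging~\eqref{eq:step} gives $a_j\ge pa_{j-1}-x^\pi$. By induction, $a_j\ge f_j(x^\pi)$. Equations~\eqref{eq:V} and~\eqref{eq:incl} now give
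\[
V^\pi\ge(1-\theta)a_{L-1}+\theta a_L\ge\sigma(x^\pi).
\]
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:att}}

\begin{IEEEproof}
The policy uses only information available in $u_k$. Its batch of at most $C$ packets fits both links and the buffer, which it leaves empty.

If $R_{k-1}$ is uniform on $[0,1)$, then so is $R_k'$. Indeed, $N_k$ is independent of $R_{k-1}$, so $R_k'$ is uniform on $[0,p)$ with probability $p$ and uniform on $[p,1)$ otherwise. Rotation preserves this law, so every $R_k'$ and $R_k$ is uniform.

The loss $W_k$ is one if $N_k\ge C$ and the update is sent, and zero otherwise. The first case is exactly $R_k'<x$. Hence $\mathbb EW_k=x$.

Under $\pi_x$, the event $I_{k,j}$ says that the last $j$ cycles through $k$ all skip. We claim that
\[
I_{k,j}=\{R_k<f_j(x)\}\qquad(0\le j\le k).
\]
This is clear for $j=0$. For $j\ge1$ we have $f_j\le1-x$, whereas $R_k'<x$ implies $R_k\ge1-x$. Consequently,
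\begin{align*}
R_k<f_j&\iff x\le R_k'<pf_{j-1}\\
&\iff\text{cycle $k$ skips and }R_{k-1}<f_{j-1},
\end{align*}
and the claim follows by induction. Thus $\Pr(I_{k,j})=f_j(x)$, and~\eqref{eq:V} equals $\sigma(x)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:lp}}

\begin{IEEEproof}
Use the tail sums $\bar z_j=\sum_{s=j}^Lz_s$ and $\bar\xi_j=\sum_{s=j}^L\xi_s$. Summing the equations for $z_j,\ldots,z_L$ shows that the equalities in~\eqref{eq:LP} are equivalent to
\begin{equation}\label{eq:tails}
\bar z_0=1,\qquad \bar z_j=p\bar z_{j-1}-\bar\xi_{j-1}\quad(1\le j\le L).
\end{equation}
The equation for $z_0$ repeats the case $j=1$. By~\eqref{eq:L}, $\omega_A(s)$ is zero for $s<L-1$, is $1-\theta$ at $L-1$, and is one at $L$. The last constraint therefore reads
\[
(1-\theta)\bar z_{L-1}+\theta\bar z_L\le\varepsilon .
\]

A feasible point with objective $x=\bar\xi_0$ has $\bar\xi_{j-1}\le x$ and $\bar z_j\ge0$. Then~\eqref{eq:tails} gives $\bar z_j\ge f_j(x)$ by induction, so $\sigma(x)\le\varepsilon$. Hence $\varepsilon\ge\Phi_A$ and $x\ge x^*$.

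Conversely, let $\varepsilon\ge\Phi_A$ and choose the point with tails
\[
\bar z_j=f_j(x^*),\qquad \bar\xi_j=\min\{x^*,p\bar z_j\}\quad(0\le j\le L).
\]
These satisfy~\eqref{eq:tails} by~\eqref{eq:rec}. The $\bar z_j$ are nonnegative and nonincreasing, so $z_s\ge0$. The map $y\mapsto\min\{x^*,py\}$ vanishes at zero and has slopes in $[0,p]$, so $0\le\xi_s\le pz_s$. The last constraint is $\sigma(x^*)\le\varepsilon$, and the objective is $\min\{x^*,p\}=x^*$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{IEEEproof}
By Lemma~\ref{lem:conv}, a policy with $V^\pi\le\varepsilon$ has $\sigma(x^\pi)\le\varepsilon$. This forces $\varepsilon\ge\Phi_A$ and $x^\pi\ge x^*$. Conversely, if $\varepsilon\ge\Phi_A$, Lemma~\ref{lem:att} shows that $\pi_{x^*}$ meets the freshness contract with loss rate $x^*$. Both statements hold for all $\lambda\ge0$, which settles the case $\lambda=0$.

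For $\lambda>0$, Lemma~\ref{lem:lp} gives the feasibility criterion for the program and $x^*=\mathcal C_A^*$. The formula for $T^*$, the joint criterion, and the first expression for $M^*$ follow from~\eqref{eq:TM}. Substituting $G_C=(D-1)\lambda-H_C$ gives the second expression.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:closed}}

\begin{IEEEproof}
Let $h_j=p^j-xQ_j$. Since $h_0=1$ and $h_j=ph_{j-1}-x$, induction gives $f_j=[h_j]^+$. Moreover, $h_L>0$ implies $h_{L-1}>0$. Hence
\[
\sigma(x)=\max\{0,\ (1-\theta)h_{L-1}+\theta h_L,\ (1-\theta)h_{L-1}\}.
\]
Bounding each entry by $\varepsilon$ and solving for $x$ gives~\eqref{eq:closed}. If $L=1$ or $\theta=1$, the last entry is the constant $\Phi_A$ and imposes no further condition.
\end{IEEEproof}

\end{document}
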